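# The optimal and the cross-validated ridge in local linear regression: log-concavity and a Stein effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deng, Chu and Cheng (J. Statist. Plann. Inference 93 (2001) 225–238) choose the bandwidth and the slope ridge of the local linear ridge regression estimator (LLRRE) by cross-validation. We ask whether the resulting gain over the local linear estimator (LLE) survives in large samples. We consider smooth regression functions, smooth positive design densities on smooth bounded domains of $\mathbb R^d$, and sub-Gaussian errors. The answer is governed by bias rather than variance. For $d=1$, a first-order gain in integrated square error occurs for some regression function if and only if the design density is not log-concave. For a truncated standard normal design, one fixed ridge improves on the LLE for every nonconstant regression function with vanishing gradient on the boundary if and only if $d\ge3$. When the normal derivative at the boundary is not identically zero, there is no first-order gain, and we find the second-order effect. The ratio of the cross-validated ridge to the bandwidth then has a censored normal limit for $d=1$, and converges to its optimal value for $d\ge2$.

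*MSC:* 62G08; 62J07

*Keywords:* Boundary effect; Cross-validation; Local linear ridge regression estimator; Log-concave density; Stein effect

## 1. Introduction

The local linear estimator (LLE) is usually preferred to the Nadaraya–Watson estimator because its leading bias does not involve the design density, and because it is pointwise asymptotically minimax among linear smoothers (Fan, 1992, 1993). Its weakness is an unbounded finite-sample variance. Seifert and Gasser (1996) repair this with a ridge penalty, which gives the local linear ridge regression estimator (LLRRE). As the penalty $\lambda$ on the slope runs from $0$ to $\infty$, the LLRRE moves from the LLE to the Nadaraya–Watson estimator.

Asymptotic work on such modifications has mainly asked when they do no harm; see Hall and Marron (1997) and Cheng et al. (1997). For the LLRRE with bandwidth $h$, Deng et al. (2001) give the condition $\lambda=o(h)$. They also compute the pointwise bias for constant $\lambda$, and advise against that choice, since the bias then depends on the design and is large at the boundary. In practice they select $(h,\lambda)$ by cross-validation, and they report gains in simulations. Other data-driven ridges are proposed by Seifert and Gasser (2000) and, for functional covariates, by Huang and Ruppert (2021). The limit theory of cross-validation in Härdle and Marron (1985), Härdle et al. (1988) and Li and Racine (2004) does not include a ridge. To our knowledge, it has not been determined which ridge is asymptotically best for integrated loss, whether cross-validation finds it, or when it improves on $\lambda=0$.

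We answer these questions for smooth positive design densities on smooth bounded domains of $\mathbb R^d$. Suppose first that the gradient of the regression function vanishes on the boundary, as it does in the simulations of Deng et al. (2001). The pointwise biases of the LLE and the LLRRE cannot be ordered in general. We show that their integrated squares often can, and we characterize the designs for which this happens. Under a truncated standard normal design, no ridge gives a first-order gain when $d\le2$, whereas every sufficiently small fixed ridge gives one when $d\ge3$. Suppose next that the normal derivative at the boundary is not identically zero. Then the optimal ridge is $O_p(h)$, and we obtain limits for the cross-validated ridge and for its effect on the loss.

Section 2 defines the estimators. Section 3 states the results, and Section 4 gives examples. The proofs are in the appendix.

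## 2. Regression settings and estimators

We observe independent copies $(X_j,Y_j)$, $j=1,\dots,n$, from the model
$$Y_j=m(X_j)+\varepsilon_j .$$
The design points have density $f$ on $D\subset\mathbb R^d$. The errors are independent of the design, with mean $0$ and variance $\sigma^2>0$.

Put $Z_j=(X_j-x)/h$. The LLRRE $\hat m_{h,\lambda}(x)$ is the value of $\beta_0$ at the minimum of
$$(nh^d)^{-1}\sum_{j}(Y_j-\beta_0-\beta_1^TZ_j)^2K(Z_j)+\lambda|\beta_1|^2 .$$
For $d=1$, this is the estimator of Deng et al. (2001) with $\lambda_1=\lambda$ and their recommended value $\lambda_0=0$.

Let $S_0,S_1,S_2$ be the sums over $j$ of $(nh^d)^{-1}K(Z_j)$ times $1$, $Z_j$, $Z_jZ_j^T$, respectively. Set $\bar Z=S_1/S_0$ and $V=S_2-S_1S_1^T/S_0$. Then $\hat m_{h,\lambda}(x)=\sum_jw_j(x)Y_j$, where
$$w_j(x)=(nh^d)^{-1}K(Z_j)\{S_0^{-1}-\bar Z^T(V+\lambda I)^{-1}(Z_j-\bar Z)\}.\tag{1}$$
We allow $\lambda\in[0,\infty]$, and give this interval the metric induced by $\lambda/(1+\lambda)$. The estimate is set to $0$ when (1) is undefined.

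Define
$$\mathrm{ISE}(h,\lambda)=\int_D(\hat m_{h,\lambda}-m)^2f,\qquad \mathrm{CV}(h,\lambda)=n^{-1}\sum_i\{\hat m^{(i)}_{h,\lambda}(X_i)-Y_i\}^2,$$
where the superscript means that observation $i$ is omitted from all sums. Since the LLE need not have finite unconditional risk, we use the conditional risk
$$M(h,\lambda)=E\{\mathrm{ISE}(h,\lambda)\mid X_1,\dots,X_n\}.$$
Let $(h^*,\lambda^*)$ minimize $M$, let $(\hat h,\hat\lambda)$ minimize $\mathrm{CV}$, and let $\tilde h$ minimize $\mathrm{CV}(\cdot,0)$.

## 3. Results

The following assumptions are in force throughout. The symbol $\Delta$ denotes the Laplacian and $\nabla^2$ the Hessian.

(A1) $D$ is the closure of a bounded connected open set with $C^2$ boundary, and $D=[0,1]$ if $d=1$. The functions $m$ and $f$ have $C^3$ and $C^2$ extensions, respectively, to a neighborhood of $D$. Also $f>0$ on $D$, and $\Delta m\not\equiv0$ on $D$.

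(A2) $K$ is a radially symmetric probability density, positive on the open unit ball and zero elsewhere. Its restriction to the closed ball is $C^2$. The Epanechnikov kernel is an example.

(A3) The errors are sub-Gaussian.

(A4) The bandwidth ranges over $H_n=[n^{-(1-\epsilon)/d},n^{-\epsilon}]$, for a fixed $0<\epsilon<1/(d+4)$, and $n\to\infty$.

We need some notation. Put
$$\ell=\log f,\qquad \kappa=\int z_1^2K,\qquad \Omega=\sigma^2|D|\int K^2,\qquad \alpha_\lambda=\frac{\lambda}{\lambda+\kappa f},$$
with $\alpha_\infty=1$. On $\partial D$, let $\nu$ be the inward unit normal and $m_\nu=\nu^T\nabla m$. The symbol $\oint$ denotes integration over $\partial D$, which for $d=1$ is summation over the two endpoints. For $c\ge0$, set
$$\kappa_j(c)=\int_{z_1>-c}z_1^jK(z)\,dz,\qquad \mu=\frac{\kappa_1}{\kappa_0},\qquad v=\kappa_2-\frac{\kappa_1^2}{\kappa_0},\qquad \phi=\frac{\mu}{v}.$$
The function $\phi$ is Lipschitz, positive on $[0,1)$, and zero on $[1,\infty)$. Finally, let
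$$A(\lambda)=\oint m_\nu^2f\int_0^1\Big\{\frac{\lambda\mu(c)}{\lambda+fv(c)}\Big\}^2dc,\qquad B(\lambda)=\frac{\kappa^2}{4}\int_D(\Delta m+2\alpha_\lambda\nabla\ell^T\nabla m)^2f,$$
$$R(h,\lambda)=h^3A(\lambda)+h^4B(\lambda)+\Omega/(nh^d).$$

The first theorem reduces the comparison of the two cross-validated estimators to a study of $B$.

**Theorem 3.1.** *Uniformly on $H_n\times[0,\infty]$, each of $M$, $\mathrm{ISE}$ and $\mathrm{CV}-n^{-1}\sum\varepsilon_j^2$ equals $R(h,\lambda)\{1+o_p(1)\}$. Moreover,*
$$\frac{\mathrm{ISE}(\hat h,\hat\lambda)}{\mathrm{ISE}(\tilde h,0)}\to_p r(m)=\begin{cases}\{\min_\lambda B(\lambda)/B(0)\}^{d/(d+4)}&\text{if }m_\nu\equiv0,\\ 1&\text{otherwise.}\end{cases}\tag{2}$$
*If $m_\nu\equiv0$, then $\min B>0$, and both $\hat\lambda$ and $\lambda^*$ approach the set of minimizers of $B$ in probability. In that case, for each fixed $\lambda$,*
$$\inf_hM(h,\lambda)\big/\inf_hM(h,0)\to_p\{B(\lambda)/B(0)\}^{d/(d+4)}.$$

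Call a $C^3$ function $m$ *flat* if it is nonconstant and $\nabla m=0$ on $\partial D$. By Green's identity, a flat function has $\Delta m\not\equiv0$. Define the matrix
$$J(x)=\Delta\ell(x)\,I-2\nabla^2\ell(x).$$

**Theorem 3.2.** *For every flat $m$ and every $\lambda\in[0,\infty]$,*
$$B(\lambda)-B(0)=\frac{\kappa^2}{2}\int_D\alpha_\lambda f\;\nabla m^T\big(J+\alpha_\lambda|\nabla\ell|^2I\big)\nabla m.\tag{3}$$
*Furthermore:*

(i) *Fix $\lambda\in(0,\infty]$. Then $B(\lambda)\le B(0)$ for all flat $m$ if and only if $J+\alpha_\lambda|\nabla\ell|^2I$ is negative semidefinite throughout $D$. The reverse inequality holds for all flat $m$ if and only if this matrix is positive semidefinite throughout $D$.*

(ii) *$r(m)=1$ for all flat $m$ if and only if $J$ is positive semidefinite throughout $D$.*

Say that a fixed ridge $\lambda$ *dominates* if $B(\lambda)<B(0)$ for every flat $m$. If some ridge dominates, then $r(m)<1$ for every flat $m$.

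**Corollary 3.1.**

(a) *Let $d=1$. Then $r(m)=1$ for every $m$ satisfying (A1) if and only if $f$ is log-concave. If $\ell''>0$ on $[0,1]$, then every sufficiently small $\lambda>0$ dominates.*

(b) *Let $f$ be a normal density with covariance $\Sigma$, truncated to $D$. A dominating ridge exists if and only if*
$$\operatorname{tr}\Sigma^{-1}>2\,\|\Sigma^{-1}\|_{\rm op},\tag{4}$$
*and then every sufficiently small $\lambda>0$ dominates. For $\Sigma=I$, condition (4) is $d\ge3$. For $\Sigma=I$ and $d\le2$, $r(m)=1$ for every flat $m$.*

(c) *Let $d\ge3$ and $\nabla^2\ell$ be negative semidefinite on $D$. Unless $\ell$ is affine, $r(m)<1$ for some flat $m$.*

We turn to the case $m_\nu\not\equiv0$. Let $h_0=[d\,\Omega/\{4nB(0)\}]^{1/(d+4)}$, the minimizer of $R(\cdot,0)$. At $y+ch\nu$, with $y\in\partial D$, the equivalent kernel and the bias coefficient of the LLE are
$$K_{c,\nu}(z)=K(z)\Big[\frac1{\kappa_0(c)}-\phi(c)\{\nu^Tz-\mu(c)\}\Big],\qquad \beta(y,c)=\frac12\int_{\nu^Tz>-c}K_{c,\nu}(z)\,z^T\nabla^2m(y)z\,dz.$$
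Set
$$A_0=\int_0^1\phi^2\oint\frac{m_\nu^2}{f},\qquad C_0=\frac\kappa2\int_D\Delta m\,\nabla\ell^T\nabla m+\oint m_\nu\int_0^1\phi(c)\beta(\cdot,c)\,dc,\qquad t^*=\Big(-\frac{C_0}{A_0}\Big)_+ .$$
For $d=1$, also put
$$\omega=\Big\{4A_0B(0)\Big/\!\int K^2\Big\}^{1/2},\qquad \phi_1=\phi,\qquad \phi_2(c')=\int_0^1\phi(c)K_{c,1}(c'-c)\,dc,$$
and let $(G_1,G_2)$ be centered normal with $E(G_iG_j)=\int_0^\infty\phi_i\phi_j\big/\int_0^1\phi^2$.

**Theorem 3.3.** *Suppose that $m_\nu\not\equiv0$. Then $h^*/h_0$, $\hat h/h_0$ and $\tilde h/h_0$ tend to $1$ in probability, and $\lambda^*/h_0\to_pt^*$.*

(i) *If $d\ge2$, then*
$$\hat\lambda/h_0\to_pt^*,\qquad h_0^{-5}\{\mathrm{ISE}(\hat h,\hat\lambda)-\mathrm{ISE}(\tilde h,0)\}\to_p-A_0t^{*2}.$$

(ii) *If $d=1$, then $(G_1,G_2)$ is nondegenerate and, with $T=(G_1-G_2-C_0/\omega)_+$,*
$$\Big(\hat\lambda/h_0,\ n\{\mathrm{ISE}(\hat h,\hat\lambda)-\mathrm{ISE}(\tilde h,0)\}\Big)\to_d\Big(\omega T/A_0,\ \sigma^2(2G_1T-T^2)\Big).$$

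Some remarks follow.

**Remark 3.1** (*The source of the gain*). The quantities $B$, $A_0$ and $C_0$ all come from the squared bias. Thus the ridge, although introduced to control variance, is tuned in large samples to cancel bias. The optimal ridge violates the condition $\lambda=o(h)$ whenever $r(m)<1$, and also whenever $m_\nu\not\equiv0$ and $C_0<0$.

**Remark 3.2** (*The Stein effect*). The threshold $d\ge3$ is that of Stein (1956), and (4) has the form of the trace condition of Bock (1975) for improving on a normal mean. Here it arises from the integration by parts identity of Rellich (1940), applied to the bias. There is no conflict with Fan (1993), who considers worst-case risk at one point. A boundary restriction on $m$ is unavoidable for a fixed ridge, because of the term $h^3A(\lambda)$. Cross-validation needs no such restriction, since $r(m)\le1$ always.

**Remark 3.3** (*The Nadaraya–Watson estimator*). Take $d=1$ and $\lambda=\infty$. The matrix in (3) is then $\ell'^2-\ell''=f\,(1/f)''$. If $m$ is not flat, the Nadaraya–Watson estimator has the slower rate. Hence, with optimal bandwidths, the LLE is asymptotically at least as good for every $m$ satisfying (A1) if and only if $1/f$ is convex. For earlier discussion of these two forms of bias, see Chu and Marron (1991).

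**Remark 3.4** (*The cost of selecting the ridge*). The limiting loss difference in Theorem 3.3(ii) takes each sign with positive probability. So in one dimension, cross-validating the ridge increases the loss with a probability that does not vanish. The effect has order $n^{-1}$, which is also the order of the loss from bandwidth selection in Härdle et al. (1988). By Gaussian integration by parts, the limit variable has mean
$$\sigma^2\big[2\{1-E(G_1G_2)\}P(T>0)-E(T^2)\big].$$

## 4. Examples

*An explicit dominating range.* Let $f$ be the standard normal density truncated to a centered ball of radius $L$. Then (3) reads
$$B(\lambda)-B(0)=\frac{\kappa^2}{2}\int_D\alpha_\lambda f\,|\nabla m|^2\{\alpha_\lambda|x|^2-(d-2)\}.$$
For $\lambda>0$, the function $\alpha_\lambda|x|^2$ is strictly increasing in $|x|$. Hence, for $d\ge3$, a finite $\lambda>0$ dominates exactly when
$$\lambda(L^2-d+2)\le(d-2)\,\kappa\min_Df.$$

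*The size of the gain.* With the same design, take $m(x)=\chi(x/L)e^{-|x|^2/2}$. Here $\chi$ is smooth, equals $1$ near the origin, and has compact support in the open unit ball. Without the cutoff,
$$\Delta m=(|x|^2-d)m,\qquad \Delta m+2\nabla\ell^T\nabla m=(3|x|^2-d)m.$$
Under the density on $\mathbb R^d$ proportional to $e^{-3|x|^2/2}$, the variable $3|x|^2$ is chi-squared with $d$ degrees of freedom. Therefore, as $L\to\infty$,
$$\frac{B(\infty)}{B(0)}\to\frac{2d}{(2d+4d^2)/9}=\frac9{2d+1}.$$
Thus $r(m)$ can be made arbitrarily small by taking $d$ and $L$ large.

*Both cases of $t^*$ occur.* Let $d=1$, $f(x)\propto e^x$ and $m''(0)=m''(1)=0$. Then $C_0=(\kappa/4)\{m'(1)^2-m'(0)^2\}$, which can have either sign.

*The uniform design.* Here $B$ is constant, so $r(m)=1$ for every $m$. The gains that Deng et al. (2001) observe under this design therefore have no first-order counterpart in the limit (2). Their other design, Beta$(1/3,1)$, is strictly log-convex, but it is unbounded and is not covered by (A1).

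## Appendix: Proofs

The bias and variance calculations follow Ruppert and Wand (1994). For $d=1$ and fixed $\lambda$, the interior bias is given in Remark 3.6 of Deng et al. (2001). Write
$$a=\lambda/(1+\lambda),\qquad \delta=\{\log n/(nh^d)\}^{1/2}.$$
A point $x\in D$ is *interior* if its distance from $\partial D$ is at least $h$. Otherwise it lies in the *layer*, and $x=y+ch\nu(y)$ with $y\in\partial D$ and $0\le c<1$.

**Local moments.** With probability tending to one, uniformly in $x\in D$ and $h\in H_n$,
$$(nh^d)^{-1}\sum_jg(Z_j)=\int_{x+hz\in D}g(z)f(x+hz)\,dz+O(\delta).\tag{A.1}$$
Here $g$ may be $K$ or $K^2$ times a monomial of degree at most 3, or the indicator of any centered ball of radius at most 2. To see this, apply Bernstein's inequality on a grid of polynomial size. Then pass between grid points by Lipschitz continuity or, for the balls, by inclusion.

We work on this event from now on. Omitting one observation changes the left side of (A.1) by $O\{1/(nh^d)\}$. So all the expansions below also hold for the leave-one-out weights.

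At interior points, (A.1) and symmetry give
$$S_0=f+O(h^2+\delta),\qquad \bar Z=h\kappa\nabla\ell+O(h^2+\delta),\qquad V=\kappa fI+O(h+\delta).$$
In the layer, the domain of integration in (A.1) differs from $\{\nu^Tz>-c\}$, within the unit ball, by a set of measure $O(h)$. So, up to errors $O(h+\delta)$, we have $S_0=f(y)\kappa_0(c)$ and $\bar Z=\mu(c)\nu$, and $V$ is a positive definite matrix having $\nu$ as an eigenvector with eigenvalue $f(y)v(c)$. In both regions, $S_0$ and the eigenvalues of $V$ are bounded away from $0$ and $\infty$. By (1),
$$nh^df(x)w_j=\begin{cases}K(Z_j)\{1-h(1-\alpha_\lambda)\nabla\ell^TZ_j+O(h^2+\delta)\}&\text{(interior)},\\ K_{c,\nu}(Z_j)+K(Z_j)\,O(a+h+\delta)&\text{(layer)}.\end{cases}\tag{A.2}$$

Let $b_\lambda(x)=\sum_jw_jm(X_j)-m(x)$ and $q_\lambda(x)=nh^df(x)\sum_jw_j^2$. The LLE reproduces affine functions, and odd moments vanish in the interior. Taylor's theorem, (A.1) and (A.2) therefore yield
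$$\begin{aligned}b_0&=\tfrac12\kappa h^2\Delta m+o(h^3)+O(h^2\delta),& q_\lambda&=\textstyle\int K^2+O(h^2+\delta)&&\text{(interior)},\\ b_0&=h^2\{\beta(y,c)+O(h+\delta)\},& q_\lambda&=\textstyle\int_{\nu^Tz>-c}K_{c,\nu}^2+O(a+h+\delta)&&\text{(layer)}.\end{aligned}\tag{A.3}$$

By (1), $\hat m_{h,\lambda}-\hat m_{h,0}=\bar Z^T\lambda(V+\lambda I)^{-1}\tilde\beta_1$, where $\tilde\beta_1$ is the unpenalized slope. The conditional mean of $\tilde\beta_1$ is $h\nabla m+O(h^2)$. Hence
$$b_\lambda-b_0=\begin{cases}h^2\kappa\alpha_\lambda\nabla\ell^T\nabla m+O\{a(h^3+h\delta)\}&\text{(interior)},\\[1mm] h\,m_\nu(y)\dfrac{\lambda\mu(c)}{\lambda+f(y)v(c)}+O\{a(h^2+h\delta)\}&\text{(layer)}.\end{cases}\tag{A.4}$$

**A common form for ISE and CV.** We use an index $e\in\{0,1\}$. For $e=0$, let $P_e$ be the design distribution and use the weights (1). For $e=1$, let $P_e$ be the empirical design distribution and use the leave-one-out weights.

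For a fixed continuous $F$ on $D$, we have $\int F\,dP_e=\int Ff+O_p(n^{-1/2})$. Also,
$$\int_{\rm layer}F(y,c)\,dP_e=h\Big\{\oint f\int_0^1F\,dc+o_p(1)\Big\},\tag{A.5}$$
uniformly in $h\in H_n$ and in $F$ from any compact set of continuous functions on $\partial D\times[0,1]$. For $e=0$, this follows by passing to normal coordinates, whose Jacobian is $1+O(h)$. For $e=1$, use in addition Bernstein's inequality on a grid, noting that $nh\ge n^\epsilon$.

Give $\mathbb R^n$ the inner product $\langle p,p'\rangle=n^{-1}\sum p_jp'_j$, and identify it with $L^2(P_1)$. Let $W:\mathbb R^n\to L^2(P_e)$ be the operator defined by the weights. We have $|w_j|=O\{(nh^d)^{-1}\}1\{|Z_j|\le1\}$, and the difference between the weights at $\lambda$ and at $0$ obeys this bound multiplied by $a$. Schur's test and (A.1) give
$$\|W\|_{\rm op}+h^{d/2}\|W\|_{\rm HS}=O(1),\qquad \|W_\lambda-W_0\|_{\rm op}+h^{d/2}\|W_\lambda-W_0\|_{\rm HS}=O(a),\tag{A.6}$$
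where HS denotes the Hilbert–Schmidt norm.

Put $Q_0=\mathrm{ISE}$ and $Q_1=\mathrm{CV}-\|\varepsilon\|^2$. The leave-one-out matrix has zero diagonal. Thus $Q_e=M_e+N_e$, where $M_0=M$ and
$$M_e=\|b_\lambda\|^2+\frac{\sigma^2}{nh^d}\int\frac{q_\lambda}{f}\,dP_e,\qquad N_e=2\langle p,\varepsilon\rangle+\langle\Gamma\varepsilon,\varepsilon\rangle-\frac{\sigma^2}{n}\operatorname{tr}\Gamma,$$
$$p=(W^*-e)b_\lambda,\qquad \Gamma=W^*W-2eW.$$
Terms multiplied by $e$ are absent when $e=0$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) implies that a centered quadratic form in independent sub-Gaussian variables exceeds $x$ times the Hilbert–Schmidt norm of its matrix, in absolute value, with probability at most $2\exp(-c_1x)$ for $x\ge1$. Here $c_1>0$ depends only on the error law. Apply this and the sub-Gaussian bound for linear forms, conditionally on the design, on a sufficiently fine polynomial grid of values of $(h,a)$. With probability tending to one, uniformly in the parameters,
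$$|N_e|=O\big\{(n^{-1/2}\|p\|+n^{-1}\|\Gamma\|_{\rm HS})\log n+n^{-2}\big\}.\tag{A.7}$$
The argument uses only that $(p,\Gamma)$ is a function of the design and is Lipschitz in $(h,a)$ with a constant polynomial in $n$. So (A.7) also applies to the remainders that appear below.

**Proof of Theorem 3.1.** Insert (A.3) and (A.4) in $M_e$, and note that $h^2\delta^2=o\{1/(nh^d)\}$.

- The variance term is $\Omega(nh^d)^{-1}\{1+o_p(1)\}$, since the layer has mass $O_p(h)$.
- The interior squared bias is $h^4B(\lambda)+o_p\{h^4+1/(nh^d)\}$.
- By (A.5), the leading layer term in (A.4) has squared norm $h^3A(\lambda)\{1+o_p(1)\}$. Indeed, it vanishes if $m_\nu\equiv0$, and otherwise $A(\lambda)\asymp a^2$. The rest of the layer bias has squared norm $o_p\{h^4+1/(nh^d)\}$.

To conclude that $M_e/R\to_p1$ uniformly, it remains to show that $R/h^4$ is bounded away from $0$.

If $m_\nu\not\equiv0$, this follows from $A(\lambda)\asymp a^2$, the continuity of $B$, and $B(0)>0$. If $m_\nu\equiv0$, put $\pi=[f/\{a+(1-a)\kappa f\}]^2$. Then
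$$\Delta m+2\alpha_\lambda\nabla\ell^T\nabla m=\pi^{-1}\operatorname{div}(\pi\nabla m).$$
If $B(\lambda)=0$, Green's identity gives $\int\pi|\nabla m|^2=0$, contrary to (A1). By compactness, $\min B>0$.

Next, $\|p\|^2=O_p(R)$ and $\|\Gamma\|_{\rm HS}=O(h^{-d/2})$ by (A.6). Since $nR\ge\Omega h^{-d}$, (A.7) gives $N_e/R=O_p(h^{d/2}\log n)=o_p(1)$ uniformly. This proves the first assertion. In particular, each of the selected parameters minimizes $R$ over its range up to a factor $1+o_p(1)$.

If $m_\nu\equiv0$, then for large $n$, $\min_hR(h,\lambda)$ equals $B(\lambda)^{d/(d+4)}n^{-4/(d+4)}$ times a constant free of $\lambda$. All the claims for this case follow.

If $m_\nu\not\equiv0$, consider any sequence with $R(h,\lambda)\le\{1+o(1)\}R(h_0,0)$. The variance term forces $h_0=O(h)$. Then $h^3a^2=O(h_0^4)$, so $\lambda\to0$ and $B(\lambda)\to B(0)$. Consequently,
$$h/h_0\to1,\qquad \lambda^2=o(h_0),\qquad R(h,\lambda)/R(h_0,0)\to1.\tag{A.8}$$
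This proves (2). □

**Proof of Theorem 3.2.** Write $\alpha=\alpha_\lambda$ and $F=\alpha f\nabla\ell$. Expanding the square in $B$ gives
$$B(\lambda)-B(0)=\kappa^2\int_D\{(F^T\nabla m)\Delta m+\alpha^2f(\nabla\ell^T\nabla m)^2\}.\tag{A.9}$$
The form of the ridge gives $\nabla(\alpha f)=\alpha^2f\nabla\ell$. So the Jacobian matrix of $F$ is
$$F'=\alpha f(\nabla^2\ell+\alpha\nabla\ell\,\nabla\ell^T).$$
Rellich's identity, which is checked by differentiation, states that
$$\operatorname{div}\{(F^T\nabla m)\nabla m-\tfrac12|\nabla m|^2F\}=(F^T\nabla m)\Delta m+\nabla m^TF'\nabla m-\tfrac12|\nabla m|^2\operatorname{tr}F'.$$
For flat $m$, the left side integrates to zero. Hence
$$\int_D(F^T\nabla m)\Delta m=\int_D\alpha f\big\{\tfrac12|\nabla m|^2(\Delta\ell+\alpha|\nabla\ell|^2)-\nabla m^T\nabla^2\ell\,\nabla m-\alpha(\nabla\ell^T\nabla m)^2\big\}.$$
The last term cancels the last term of (A.9), and (3) follows.

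Sufficiency in (i) is immediate from (3). For necessity, let $U=\alpha f(J+\alpha|\nabla\ell|^2I)$. Take a unit vector $\xi$ and a nonzero smooth function $\chi$ supported in the interior of $D$. The functions $m_k(x)=k^{-1}\chi(x)\sin(k\xi^Tx)$ are flat. By the Riemann–Lebesgue lemma,
$$\int_D\nabla m_k^TU\nabla m_k\to\frac12\int_D\chi^2\,\xi^TU\xi\qquad(k\to\infty).$$
Since $\chi$ and $\xi$ are arbitrary and $U$ is continuous, a common sign in (3) forces the corresponding semidefiniteness.

For (ii), Theorem 3.1 and (i) show that $r(m)=1$ for all flat $m$ exactly when $J+\alpha_\lambda|\nabla\ell|^2I$ is positive semidefinite for every $\lambda>0$. Letting $\lambda\to0$ shows that this is equivalent to the same property of $J$. □

**Proof of Corollary 3.1.** As $\lambda\to0$, $\alpha_\lambda|\nabla\ell|^2\to0$ uniformly on $D$. So, by (3), every small $\lambda>0$ dominates whenever $J$ is negative definite throughout $D$.

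(a) Here $J=-\ell''$, and $r(m)=1$ whenever $m$ is not flat. Apply Theorem 3.2(ii) and the preceding observation.

(b) Here $J=2\Sigma^{-1}-(\operatorname{tr}\Sigma^{-1})I$, which is negative definite exactly under (4). If (4) fails, then for every $\lambda>0$ the matrix $J+\alpha_\lambda|\nabla\ell|^2I$ has a positive eigenvalue wherever $\nabla\ell\ne0$. By Theorem 3.2(i), no ridge dominates. For $\Sigma=I$, we have $J=(2-d)I$, and Theorem 3.2(ii) gives the last claim.

(c) If $J$ is positive semidefinite, then $\operatorname{tr}J=(d-2)\Delta\ell\ge0$. A negative semidefinite matrix with nonnegative trace is zero, so $\nabla^2\ell\equiv0$. □

**Proof of Theorem 3.3.** Put
$$u=h/h_0-1,\qquad s=u/h_0^{1/2},\qquad t=\lambda/h_0.$$
By (A.8), the pairs $(h^*,\lambda^*)$, $(\hat h,\hat\lambda)$ and $(\tilde h,0)$ lie, with probability tending to one, in the set
$$\{|u|\le\eta_n,\ \lambda\le\eta_nh_0^{1/2}\},$$
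provided $\eta_n\to0$ slowly enough. We may assume that $\eta_n/h_0^{1/2}\to\infty$. All estimates below are uniform on this set, on which $\delta=o(h)$ and $n^{-1}\asymp h^{d+4}$.

*Step 1: the conditional means.* Let $\psi_h(x)=\phi(c)m_\nu(y)/f(y)$ in the layer, and $\psi_h=0$ elsewhere. By (A.4),
$$b_\lambda-b_0=\begin{cases}\lambda h^2\{\nabla\ell^T\nabla m/f+o(1)\}&\text{(interior)},\\ \lambda h\{\psi_h+O(h^{1/2})\}&\text{(layer)}.\end{cases}\tag{A.10}$$
Together with (A.3) and (A.5), this gives
$$\|b_\lambda-b_0\|^2=\lambda^2h^3\{A_0+o_p(1)\},\qquad \int b_0(b_\lambda-b_0)\,dP_e=\lambda h^4\{C_0+o_p(1)\}.$$

To evaluate $\|b_0\|^2$ and the variance term, integrate the leading interior expressions in (A.3) over all of $D$, and correct on the layer by (A.5). Since $n^{-1/2}=o(h)$, the sum of these two terms is $R(h,0)+h_0^5\{c_2+o_p(1)\}$ for a constant $c_2$.

Taylor's theorem gives $R(h,0)-R(h_0,0)=h_0^5E_0s^2\{1+o(1)\}$, with $E_0=2(d+4)B(0)>0$. Therefore
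$$h_0^{-5}\{M_e(h,\lambda)-M_e(h_0,0)\}=E_0s^2+A_0t^2+2C_0t+o_p(1+s^2+t^2).\tag{A.11}$$

*Step 2: the noise as a function of the bandwidth.* Take $\lambda=0$. If $g$ is $K$ times a monomial, then (A2) gives
$$g\{z/(1+u)\}=g(z)-u\,z^T\nabla g(z)+O\big(u^2\,1\{|z|\le2\}+|u|\,1\{\,||z|-1|\le|u|\,\}\big),$$
where $\nabla g$ is taken as $0$ on the unit sphere. Put $z_j=(X_j-x)/h_0$ and $\tau=|u|+h_0$. By (A.1), the number of $j$ with $||z_j|-1|\le|u|$ is $O(nh^d\tau)$.

It follows that each $S_k$ equals its value at $h_0$, plus $u$ times a bounded coefficient, plus $O(|u|\tau)$. Since (1) is smooth in the $S_k$,
$$w_j(h)=w_j(h_0)+u\dot w_j+\frac{|u|}{nh^d}\,O\big(\tau\,1\{|z_j|\le2\}+1\{\,||z_j|-1|\le|u|\,\}\big).$$
Here $\dot w_j=O\{(nh^d)^{-1}\}1\{|z_j|\le1\}$ does not depend on $u$. The remainder has absolute row sums and operator norm $O(|u|\tau)$, the latter by Schur's test. Its Hilbert–Schmidt norm is $O(h^{-d/2}|u|\tau^{1/2})$.

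Also,
$$b_0(x)=\sum_jw_j\{m(X_j)-m(x)-\nabla m(x)^T(X_j-x)\}.$$
The factors in braces do not depend on $h$, and are $O(h^2)$ when $|z_j|\le2$. Hence there are $\dot p$ and $\dot\Gamma$, free of $u$, with $\|\dot p\|=O(h^2)$, $\|\dot\Gamma\|_{\rm HS}=O(h^{-d/2})$, and
$$\|p(h)-p(h_0)-u\dot p\|=O(h^2|u|\tau),\qquad \|\Gamma(h)-\Gamma(h_0)-u\dot\Gamma\|_{\rm HS}=O(h^{-d/2}|u|\tau^{1/2}).$$

By Chebyshev's inequality, the noise term built from $(\dot p,\dot\Gamma)$ is $O_p(h^{4+d/2})$. By (A.7), the remainders contribute
$$O_p(h^{4+d/2}|u|\tau^{1/2}\log n+n^{-2})=o_p\{h_0^5(1+s^2)\}.$$
So there are variables $\zeta_e=O_p(1)$, free of $(s,t)$, such that
$$h_0^{-5}\{N_e(h,0)-N_e(h_0,0)\}=\zeta_es+o_p(1+s^2).\tag{A.12}$$

*Step 3: the noise as a function of the ridge.* At a fixed $h$,
$$p_\lambda-p_0=(W_0^*-e)(b_\lambda-b_0)+(W_\lambda-W_0)^*b_\lambda .$$
By (A.10), $\|b_\lambda-b_0-\lambda h\psi_h\|=O_p(\lambda h^2)$ and $\|b_\lambda\|=O_p(h^2)$.

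Let $\bar W$ and $\bar\psi$ denote $W$ and $\psi_h$ at $(h_0,0)$. Step 2 gives $\|W_0-\bar W\|_{\rm op}=O(|u|)$. Also $\|\bar\psi\|=O_p(h^{1/2})$ and, since $\phi$ is Lipschitz, $\|\psi_h-\bar\psi\|=O_p(|u|h^{1/2})$. With (A.6), these bounds give
$$\|p_\lambda-p_0-th_0^2(\bar W^*-e)\bar\psi\|=O_p\{th^3(1+|s|)\},\qquad \|\Gamma_\lambda-\Gamma_0\|_{\rm HS}=O(th^{1-d/2}).$$
By (A.7), these two terms contribute $o_p\{h_0^5(1+s^2+t^2)\}$ to the noise. Combining this with (A.11) and (A.12), we obtain
$$h_0^{-5}\{Q_e(h,\lambda)-Q_e(h_0,0)\}=E_0s^2+\zeta_es+A_0t^2+2(C_0+\xi_e)t+o_p(1+s^2+t^2),\tag{A.13}$$
where
$$\xi_e=h_0^{-3}\langle(\bar W^*-e)\bar\psi,\varepsilon\rangle=O_p(h_0^{(d-1)/2}).$$

*Step 4: minimization.* Comparison with $(s,t)=(0,0)$ shows that the minimizers in (A.11) and (A.13) are $O_p(1)$. By strict convexity, they differ by $o_p(1)$ from the minimizers of the quadratic parts over $t\ge0$, or over $t=0$ in the case of $\tilde h$. Thus $\lambda^*/h_0\to_pt^*$, and
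$$\hat t=\hat\lambda/h_0=\{-(C_0+\xi_1)/A_0\}_++o_p(1).\tag{A.14}$$
The values of $s$ corresponding to $\hat h$ and to $\tilde h$ both equal $-\zeta_1/(2E_0)+o_p(1)$. The bandwidth terms therefore cancel when (A.13) is applied with $e=0$, leaving
$$h_0^{-5}\{\mathrm{ISE}(\hat h,\hat\lambda)-\mathrm{ISE}(\tilde h,0)\}=A_0\hat t^{\,2}+2(C_0+\xi_0)\hat t+o_p(1).\tag{A.15}$$
For $d\ge2$, both $\xi_0$ and $\xi_1$ tend to $0$ in probability, and (i) follows.

*Step 5: the limit for $d=1$.* We have $(\bar W^*\bar\psi)_j=n\int w_j\bar\psi\,dP_e$. This vanishes unless $X_j=y+c'h_0\nu$ for an endpoint $y$ and some $c'\le2$. In that case, (A.2) and (A.5) show that, for both values of $e$ and uniformly in $j$,
$$(\bar W^*\bar\psi)_j=\phi_2(c')\,m_\nu(y)/f(y)+o_p(1).$$
The same expression with $\phi_1$ in place of $\phi_2$ gives $\bar\psi(X_j)$.

These coefficients are bounded, and the number of indices involved has order $nh_0\to\infty$. Moreover, $\sigma^2A_0/(nh_0^5)=\omega^2$. The Lindeberg theorem, applied conditionally on the design, gives
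$$(\xi_0,\xi_1)\to_d\omega\,(G_2,\ G_2-G_1).$$
By (A.14), $\hat t\to_d\omega T/A_0$. Multiplying (A.15) by $nh_0^5=\sigma^2A_0/\omega^2$ gives, jointly, the limit
$$\sigma^2\{T^2+2(C_0/\omega+G_2)T\}=\sigma^2(2G_1T-T^2).$$
The last equality holds because $C_0/\omega+G_2=G_1-T$ on $\{T>0\}$.

Finally, $K_{c,1}$ is positive on $(-1,1)$ for $c$ close to $1$. Hence $\phi_2>0$ just to the left of $2$, where $\phi_1=0$. The two functions are linearly independent, so $(G_1,G_2)$ is nondegenerate. □
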